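# The Limits of Continuous Basis Pursuit in Higher Dimensions, with Application to Diffusion-Weighted MRI

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous basis pursuit (CBP) fits a mixture model by replacing each point of a parameter grid with a small convex set. Zheng, Pestilli and Rokem [1] observed that first-order CBP is non-negative least squares (NNLS) in disguise, and that its more accurate one-dimensional variant does not carry over to diffusion-weighted MRI (DWI). We ask how accurate *any* version of CBP can be. Suppose the kernel has $d$ parameters and each convex set is described by a bounded number of $s\times s$ semidefinite constraints. For sufficiently rich kernels and $1\le s\le d+1$, the least number of sets achieving discretization error $\epsilon$ is
$$\epsilon^{-\left(\frac d2-\frac{s-1}4\right)+o(1)}.$$
An explicit method, *cubic basis pursuit*, attains this rate. At $s=d+1$ it needs only the square root of the NNLS grid size. Larger constraints can lower the exponent by at most another $1/4$. On ordinary grids, linear and second-order cone constraints cannot exceed second-order accuracy when $d\ge2$, and semidefinite constraints cannot exceed fourth-order accuracy when $d\ge3$. The results apply to DWI fascicles with unknown direction, or with unknown direction and axial diffusivity.

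## 1 Introduction

Deconvolution problems often take the form
$$y=\sum_{j=1}^K w_jf_{\theta_j}+\text{noise},\qquad w_j\ge0,\tag{1}$$
where the kernel $f_\theta$ is known, and the weights, the parameters $\theta_j$ and their number are not. In spike sorting, $\theta$ is a time and has dimension $d=1$. In DWI, $f_\theta$ is the signal from one fascicle of nerve fibers, and $\theta$ is its direction ($d=2$), possibly together with its diffusivity ($d=3$). A common strategy is to replace the continuum of kernels by a finite convex model, chosen once and reused for every voxel. This paper determines how large such a model must be when it is assembled from simple pieces.

### 1.1 Discretization - existing approaches

NNLS restricts $\theta$ to a grid. A mesh of width $h$ gives error $O(h^2)$, so accuracy $\epsilon$ costs $\epsilon^{-d/2}$ points. This is also the classical rate for approximating smooth convex surfaces by polytopes [2].

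Ekanadham et al. [3] attach a convex set to each grid point. Their first-order method uses a tangent segment. Their polar method, designed for $d=1$, uses the convex hull of a circular arc. Duval and Peyré [4] analyze the first-order method on fine one-dimensional grids, leaving higher dimensions and other interpolants for future work. Champagnat and Herzet [5] construct further low-rank interpolants of kernels. Moment constraints have also been used, both interval by interval in one dimension [6] and globally, with matrices of growing size [7].

Zheng et al. [1] rewrite first-order CBP as NNLS over the vertices of the Voronoi cells. Lacking a replacement for polar interpolation in DWI, they turn to an adaptive algorithm, elastic basis pursuit. This leaves open whether a replacement exists and how much it could gain.

### 1.2 Lifts

A separate literature asks which convex sets are projections, or have *lifts*, defined by semidefinite constraints. Gouveia, Parrilo and Thomas [8] characterize lifts by matrix factorizations. Fawzi [9] and Averkov [10] use Ramsey arguments to show that certain cones require large matrices. Scheiderer [11] shows that most multivariate moment sets have no lift at all, and Fawzi [12] gives an elementary proof. These theorems concern exact representations. Song and Parrilo [13] bound approximate ones as the dimension grows.

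We need rates in fixed dimension as $\epsilon\to0$. Our lower bounds adapt the arguments of [9–12] to approximate factorizations, and then convert them into bounds on the *volume* of parameter space that one convex piece can serve.

## 2 Cubic Basis Pursuit

We first define the class of methods, then construct one, and finally state the matching lower bounds. *(All proofs are in Section 5.)*

### 2.1 Discretization error

Let $\Theta$ be a compact smooth $d$-manifold, possibly with corners, that is the image of a smooth $\mathbb Z^d$-periodic map on $\mathbb R^d$. Boxes, spheres, projective spaces and their products qualify. Let $\theta\mapsto f_\theta$ be a smooth map into a real Hilbert space $H$. The signals of total weight one form the compact convex set
$$\mathcal M=\Big\{\int f_\theta\,d\mu(\theta):\ \mu\text{ a probability measure on }\Theta\Big\}.$$

Write $\mathbb S^s_+$ for the positive semidefinite $s\times s$ matrices. A *piece of type $(s,t)$* is a nonempty affine image in $H$ of an affine slice of $(\mathbb S^s_+)^t$. The case $s=1$ gives polyhedra, and $s=2$ gives second-order cone constraints [10, Proposition 7]. A *scheme* is a list of pieces $\mathcal C_1,\dots,\mathcal C_N$. It fits (1) by solving
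$$\text{minimize}_{\,w_i\ge0,\ z_i\in\mathcal C_i}\ \Big\|y-\sum_iw_iz_i\Big\|^2,$$
with any convex penalty or constraint on $\sum_iw_i$. This problem is convex in the variables $(w_i,w_iz_i)$. NNLS, first-order CBP and polar CBP are all schemes.

The *error* of a scheme is the Hausdorff distance between $\operatorname{conv}\bigcup_i\mathcal C_i$ and $\mathcal M$. Equivalently, it is the worst-case change in the optimal residual norm at total weight one. Let $N_{s,t}(\epsilon)$ be the least number of pieces of type $(s,t)$ giving error at most $\epsilon$. The pieces may have any shape, and need not come from a grid.

### 2.2 From First-Order CBP to Cubic Basis Pursuit

For $r\ge1$, let $\mathcal K_r$ be the set of linear functionals $L$ on polynomials of degree at most three in $\xi\in\mathbb R^r$ such that
$$L(1)=1,\qquad L\big((1\pm\xi_i)p^2\big)\ge0\quad\text{for all }i\text{ and all affine }p.\tag{2}$$
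These are $2r$ semidefinite constraints of size $r+1$. They hold for every probability measure on $[-1,1]^r$. We need only a weak converse, because mass that spills into nearby cells still represents a valid mixture.

**Proposition 1.** *There is $R=R(r)$ such that every $L\in\mathcal K_r$ is integration against a probability measure on $[-R,R]^r$.*

The important feature is that $R$ stays bounded as the covariance of $L$ degenerates. Given $1\le s\le d+1$, put $r=s-1$ and regard $f$ as a periodic function on $\mathbb R^d$. Cubic basis pursuit has three steps.

1. Choose a grid of spacing $h$ in the first $r$ coordinates and $h^2$ in the others, with $1/h$ an integer.
2. At each grid point $\vartheta$, compute the cubic Taylor polynomial $F_\vartheta$ of $\xi\mapsto f_{\vartheta+h(\xi,0)}$.
3. Fit the data using the pieces $\mathcal C_\vartheta=\{L(F_\vartheta):L\in\mathcal K_r\}$. For $r=0$, use the points $f_\vartheta$.

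**Proposition 2.** *Cubic basis pursuit has error $O(h^4)$. Hence, for $1\le s\le d+1$ and $t\ge2s$,*
$$N_{s,t}(\epsilon)\le C\epsilon^{-\gamma_s},\qquad\gamma_s=\frac d2-\frac{s-1}4.$$

### 2.3 Optimality Results

Lower bounds need an assumption on the kernel: if $f_\theta$ traces a circle, one piece is exact. We assume that the measurements determine local polynomial moments to high order.

Take a chart $U\cong(-1,1)^d$ in the interior of $\Theta$. Let $x(\theta)$ denote its coordinates, and set $x=0$ outside $U$. For even $k\ge8$, call $f$ *$k$-rich* if, for some such chart, there are continuous affine functionals $E$ and $\psi_Q$ on $H$ with
$$|\psi_Q(f_\theta)-Q(x(\theta))|\le\|Q\|\,E(f_\theta)\ \text{ on }\Theta,\qquad E(f_\theta)\le C|x(\theta)|^k\ \text{ on }U.\tag{3}$$
Here $Q$ ranges over polynomials of degree at most six, $\psi_Q$ is linear in $Q$, and $\|Q\|$ is the Euclidean norm of the coefficients. Call $f$ *rich* if it is $k$-rich for all such $k$.

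Throughout, $\epsilon$ is small, and constants may depend on $f,k,s,t,\eta$ but not on the scheme or on $\epsilon$.

**Proposition 3.** *Let $f$ be $k$-rich and $1\le s\le d+1$. For every $t$ and every $\eta>0$,*
$$N_{s,t}(\epsilon)\ge c\,\epsilon^{-\gamma_s+d/k+\eta}.$$
*In particular, if $f$ is rich and $t\ge2s$, then $N_{s,t}(\epsilon)=\epsilon^{-\gamma_s+o(1)}$.*

Thus each added row of the matrices lowers the exponent by exactly $1/4$, until it reaches $d/4$. All further rows together can save at most one more quarter.

**Proposition 4.** *Let $f$ be $k$-rich and $d\ge2$. For all $s$ and $t$,*
$$N_{s,t}(\epsilon)\ge c\,\epsilon^{-(d-1)/4+d/k}.$$

The gains for $2\le s\le d$ rely on elongated cells. Say that a scheme has *mesh $h$* if it has $O(h^{-d})$ pieces, each of diameter $O(h)$.

**Proposition 5.** *Let $f$ be rich, and fix $s,t$. A scheme of mesh $h$ has error at least $h^{2+o(1)}$ if $s\le d$. If $d\ge3$, it has error at least $h^{4+o(1)}$, whatever the value of $s$.*

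NNLS attains the first order of accuracy stated here, and cubic basis pursuit with $s=d+1$ attains the second.

## 3 DWI Results and Discussion

The simulations in [1] use fascicles with zero radial diffusivity, whose kernel is
$$f_{v,\lambda}(q)=\exp\big(-\lambda(v\cdot q)^2\big).$$
Here $v$ is a unit vector defined up to sign, $\lambda>0$ is the axial diffusivity, and $q$ is the gradient direction multiplied by $\sqrt b$. Let $H$ be $L^2$ of the set of acquired $q$.

**Proposition 6.** *This kernel is rich in each of the following settings:*

*(a) $\lambda$ is fixed and $q$ ranges over one shell $|q|^2=b>0$;*

*(b) $\lambda$ ranges over a compact interval in $(0,\infty)$ and $q$ over a ball about the origin.*

*In both, for each $k$, finitely many measurements suffice for $k$-richness. The same holds for $\exp(-|q-\theta|^2)$ with $\theta$ in a box and $q$ in a ball, in any dimension.*

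The resulting exponents of $1/\epsilon$, for any fixed $t\ge 2s$, are as follows.

| Constraints in each piece | Direction ($d=2$) | Direction and diffusivity ($d=3$) |
|---|---|---|
| Linear | $1$ | $3/2$ |
| Second-order cone | $3/4$ | $5/4$ |
| $3\times3$ semidefinite | $1/2$ | $1$ |
| $4\times4$ semidefinite | between $1/4$ and $1/2$ | $3/4$ |
| Any larger fixed size | between $1/4$ and $1/2$ | between $1/2$ and $3/4$ |

The difficulty reported in [1] is therefore intrinsic. On an ordinary grid of directions, no analogue of polar interpolation using boundedly many second-order cones of bounded dimension improves on the order of NNLS. Four $3\times3$ semidefinite constraints per cell double that order.

These are asymptotic, worst-case statements, and we have not compared running times. For a fixed finite acquisition, the lower bounds lose $d/k$ in the exponent. They do not cover pieces of growing size, additional constraints coupling different pieces, or methods such as elastic basis pursuit that select kernels after seeing the data.

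## 4 Conclusions

We determined the optimal size exponent of continuous basis pursuit for every matrix size up to $d+1$, and gave a method that attains it. For larger matrices we have not determined the exponent, but it lies between $(d-1)/4$ and $d/4$. Better interpolation can thus reduce the grid to the square root of its size, but the exponent still grows linearly with the dimension.

### References

[1] Zheng CY, Pestilli F, Rokem A (2014). Deconvolution of high dimensional mixtures via boosting, with application to diffusion-weighted MRI of human brain. arXiv:1409.7134.

[2] Bronstein EM (2008). Approximation of convex sets by polytopes. *J Math Sci* 153.

[3] Ekanadham C, Tranchina D, Simoncelli EP (2011). Recovery of sparse translation-invariant signals with continuous basis pursuit. *IEEE Trans Signal Process* 59.

[4] Duval V, Peyré G (2015). Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

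[5] Champagnat F, Herzet C (2020). Translation-invariant interpolation of parametric dictionaries. arXiv:2011.14452.

[6] Bauermeister H, Laude E, Möllenhoff T, Moeller M, Cremers D (2022). Lifting the convex conjugate in Lagrangian relaxations. *SIAM J Imaging Sci* 15.

[7] De Castro Y, Gamboa F, Henrion D, Lasserre JB (2015). Exact solutions to super resolution on semi-algebraic domains in higher dimensions. arXiv:1502.02436.

[8] Gouveia J, Parrilo PA, Thomas RR (2013). Lifts of convex sets and cone factorizations. *Math Oper Res* 38.

[9] Fawzi H (2019). On representing the positive semidefinite cone using the second-order cone. *Math Program* 175.

[10] Averkov G (2018). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. arXiv:1806.08656.

[11] Scheiderer C (2018). Spectrahedral shadows. *SIAM J Appl Algebra Geom* 2.

[12] Fawzi H (2019). The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575.

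[13] Song D, Parrilo PA (2021). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.

[14] Bochnak J, Coste M, Roy MF (1998). *Real Algebraic Geometry*. Springer.

[15] Choi MD, Lam TY (1977). Extremal positive semidefinite forms. *Math Ann* 231.

[16] Briët J, Dadush D, Pokutta S (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math Program* 153.

## 5 Supplemental Material

### 5.1 Cubic basis pursuit

**Proof of Proposition 1.** By (2), $L(p^2)\ge0$ and $|L(\xi_ip^2)|\le L(p^2)$ for affine $p$. In particular $|L(\xi_i)|\le1$. The identity
$$2(1-\xi_i^2)=(1+\xi_i)(1-\xi_i)^2+(1-\xi_i)(1+\xi_i)^2$$
gives $L(\xi_i^2)\le1$.

Center at $L(\xi)$ and rotate to coordinates $z$ with diagonal covariance $r\ge\sigma_1^2\ge\dots\ge\sigma_r^2$. Then $|L(z_ip^2)|\le2\sqrt r\,L(p^2)$. By polarization, the third moments $m_{ijl}=L(z_iz_jz_l)$ satisfy
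$$|m_{ijl}|\le2\sqrt r\,\sigma_j\sigma_l\qquad(i\le j\le l).$$

We realize each nonzero $m_{ijl}$ by a separate measure. Write $z_iz_jz_l=z^\alpha$. Take the uniform probability measure on $[-1,1]$ in each coordinate involved, and set the other coordinates to zero. Multiply it by the nonnegative density
$$1+\operatorname{sign}(m_{ijl})\prod_nP_{\alpha_n}(z_n),$$
where $P_n$ is the Legendre polynomial. By orthogonality, this probability measure is centered and has diagonal covariance, with variance $1/3$ in each coordinate involved. Its only nonzero third moment is that of $z^\alpha$, with magnitude $c_\alpha\in\{1/27,2/45,2/35\}$.

Dilate $z_i,z_j$ by $\omega$ and $z_l$ by $\omega\sigma_l/\sigma_j$. These factors agree when indices coincide. Give the resulting measure the mass
$$\frac{|m_{ijl}|\,\sigma_j}{c_\alpha\omega^3\sigma_l}\le\frac{54\sqrt r\,\sigma_j^2}{\omega^3}.$$
It now contributes exactly $m_{ijl}$. Since $\sigma_j\le\sigma_i$, it contributes at most $18\sqrt r\,\sigma_n^2/\omega$ to the second moment of any $z_n$.

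There are at most $r^3$ such measures. For large $\omega=\omega(r)$, their total mass is at most $1/2$ and their total second moments are at most $\sigma_n^2$. Supply the remaining mass and second moments by independent symmetric signs, with amplitudes at most $\sqrt{2r}$. The sum of all these measures represents $L$, and its support is bounded in terms of $r$. $\Box$

**Proof of Proposition 2.** By Proposition 1 and Taylor's theorem, every point of every piece is within $Ch^4$ of $\mathcal M$.

Conversely, interpolate $f_\theta$ multilinearly in the last $d-r$ coordinates. With error $O(h^4)$, this writes it as a convex combination of kernels $f_{\vartheta+h(\xi,0)}$ with $\xi\in[-1,1]^r$. Each of these is within $Ch^4$ of $F_\vartheta(\xi)\in\mathcal C_\vartheta$. The number of pieces is $h^{-(2d-r)}=h^{-4\gamma_s}$. $\Box$

### 5.2 The territory of a piece

Call a set *tame* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. We use these standard facts [14]:

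- Projections and Boolean combinations of tame sets are tame.
- Tame sets have boundedly many connected components.
- A semialgebraic surjection onto a cube has a semialgebraic section, which is analytic on some ball.

We write $|S|$ for Lebesgue measure. Fix a $k$-rich kernel and a scheme of error at most $\epsilon$, and put $\rho=\epsilon^{1/k}$.

**Lemma 1.** *The cube $[-\rho,\rho]^d$ is covered by tame sets, one for each piece, called territories. For each territory $T$ there are positive semidefinite block-diagonal matrices $X_a,Y_Q$, with at most $t+1$ blocks of size at most $s$, such that*
$$\langle X_a,Y_Q\rangle=Q(a)+O\big(\sqrt{\epsilon Q(a)}+\epsilon\big)\tag{4}$$
*for all $a\in T$ and all $Q\ge0$ on $\mathbb R^d$ of degree at most six and bounded norm. The territory of $\mathcal C$ has diameter $O(\operatorname{diam}\mathcal C+\sqrt\epsilon)$.*

**Proof.** Put $g_a=\psi_{|\cdot-a|^2}+C_0E$. For large $C_0$, (3) gives
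$$g_a(f_\theta)\ge|x(\theta)-a|^2+E(f_\theta),\qquad g_a(f_a)\le C\epsilon\qquad(a\in[-\rho,\rho]^d),$$
where we identify $a$ with its point in $U$. The $g_a$ are uniformly Lipschitz, and $f_a$ is within $2\epsilon$ of a convex combination of points of pieces. Hence $g_a\le C_1\epsilon$ at some point of some piece.

Define the territory of $\mathcal C$ as the set of $a\in[-\rho,\rho]^d$ for which some $z_a\in\mathcal C$ has $g_a(z_a)\le C_1\epsilon$. It is tame, because this inequality has degree at most three in $a$ and the matrix variables of $\mathcal C$.

The point $z_a$ is within $\epsilon$ of some $\int f_\theta\,d\mu_a$, so
$$\int\big(|x(\theta)-a|^2+E(f_\theta)\big)\,d\mu_a\le C\epsilon.\tag{5}$$
Thus $\psi_{x_i}(z_a)=a_i+O(\sqrt\epsilon)$, which proves the diameter bound.

For large $C_2$, the functional $\Psi_Q=\psi_Q+\|Q\|E+C_2\epsilon$ is nonnegative within distance $\epsilon$ of $\mathcal M$, and hence on $\mathcal C$. By (3), (5) and Taylor's theorem,
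$$\Psi_Q(z_a)=Q(a)+O\big(|\nabla Q(a)|\sqrt\epsilon+\epsilon\big).$$
Since $Q\ge0$ has locally bounded derivatives, $|\nabla Q(a)|^2\le CQ(a)$.

It remains to factor $\Psi_Q(z_a)$, as in [8]. Restrict each block of the lift of $\mathcal C$ to the span of the ranges of its feasible values. The lift then has a positive definite feasible point. By semidefinite duality, $\Psi_Q$ equals $\langle X,Y\rangle+y_0$ on the lift, for some $Y\succeq0$ and $y_0\ge0$. Take $X_a$ to be a preimage of $z_a$ with an extra block $1$, and $Y_Q$ to be $Y$ with an extra block $y_0$. $\Box$

Consequently,
$$N\ge\rho^d\big/\max_T|T|.\tag{6}$$

### 5.3 Small blocks

Let $\phi(a)$ list the monomials of degrees one and two, and put $\mathbf v(a)=(1,\phi(a))$. A *$\delta$-slab* is a set
$$\{a\in[-1,1]^d:\operatorname{dist}(\mathbf v(a),W)\le\delta\},$$
where $W$ is a linear subspace of dimension at most $s$. The next lemma follows the Ramsey strategy of [9, 10], with determinants in place of ranks.

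**Lemma 2.** *Fix $0<\eta<1/2$ and put $\delta=\epsilon^{1/2-\eta}$. Every territory is covered by boundedly many $\delta$-slabs.*

**Proof.** Choose $a_1,a_2,\dots\in T$ successively, so that $\mathbf v(a_j)$ is farther than $\delta$ from the span of any $s$ or fewer predecessors. It suffices to bound the length of this sequence. Suppose it reaches a large constant $n$.

Write $X_j=X_{a_j}$. After restricting to ranges and applying a congruence in each block, with the dual change to the $Y_Q$, we may assume $\sum_{j\le n}X_j=I$. Then (4) gives $\operatorname{tr}Y_Q\le Cn$. Put
$$S_J=\sum_{j\in J}(X_j+\epsilon I).$$
For $|J|=s$ its eigenvalues lie in $[\epsilon,2]$. Color $J$ by recording, for each block of $S_J$, the integer part of $\log\det/\log\epsilon^{-\eta}$. The number of colors is bounded independently of $n$ and $\epsilon$. By Ramsey's theorem, if $n=n(s,t,\eta)$ is large enough, some set $J$ of size $s+1$ has all its $s$-subsets of one color.

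Work in one block. The $s+1$ numbers $\operatorname{tr}\big(S_J^{-1}(X_j+\epsilon I)\big)$, $j\in J$, sum to at most $s$. So one is at most $s/(s+1)$. For that $j$, the inequality $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$ gives
$$\det S_{J\setminus j}\ge\frac{\det S_J}{s+1}.$$
Let $m=\max J$. Since the colors agree, $\det S_{J\setminus m}\ge\epsilon^\eta\det S_J/(s+1)$. As $S_{J\setminus m}\preceq S_J$, it follows in every block that
$$X_m\preceq S_J\preceq(s+1)\epsilon^{-\eta}S_{J\setminus m}.$$

By the choice of $a_m$, some polynomial $u$ of degree at most two and norm one vanishes at $a_j$ for $j\in J\setminus m$ and has $u(a_m)>\delta$. Applying (4) to $Q=u^2$ gives
$$\tfrac12\delta^2-C\epsilon\le\langle X_m,Y_Q\rangle\le(s+1)\epsilon^{-\eta}\langle S_{J\setminus m},Y_Q\rangle\le Cn\,\epsilon^{1-\eta}.$$
This is false for small $\epsilon$, because $\delta^2=\epsilon^{1-2\eta}$. $\Box$

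**Lemma 3.** *Let $r=s-1\le d$ and $\delta\le1/2$. A $\delta$-slab $S$ lies within $C\delta$ of an affine subspace of dimension $r$, and*
$$|S|\le C\delta^{\,d-r/2}\sqrt{\log(1/\delta)}.$$

**Proof.** If $S$ is nonempty, $W$ contains a bounded vector with first coordinate at least $1/2$. Subtracting multiples of it shows that

$(*)$ all differences $\phi(a)-\phi(a')$, for $a,a'\in S$, lie within $C\delta$ of one subspace of dimension at most $r$.

The linear coordinates of $\phi$ give the first assertion. The affine subspace is a graph with bounded slopes over some $r$ coordinates, so the fibers of $S$ over those coordinates have measure $O(\delta^{d-r})$. The projection of $S$ to those coordinates again satisfies $(*)$. It therefore suffices to treat compact sets satisfying $(*)$ with $r=d\ge1$.

Parametrize pairs in $S\times S$ by $z=a-a'$ and $m=(a+a')/2$. For each $i$, the map
$$(z,m)\longmapsto\big(z,\ (z_im_j+z_jm_i)_{j=1}^d\big)$$
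consists of $2d$ coordinates of $\phi(a)-\phi(a')$. It is injective where $z_i\ne0$, and its Jacobian is $2z_i^d$.

Consider the pairs with $w/2<|z_i|=\|z\|_\infty\le w$. Their image lies in a ball of radius $Cw$, and within $C\delta$ of a $d$-dimensional subspace. It has volume $O(w^d\delta^d)$, so these pairs have measure $O(\delta^d)$. The pairs with $\|z\|_\infty\le\delta$ also have measure $O(\delta^d)$. Summing over $i$ and dyadic $w$ gives $|S|^2\le C\delta^d\log(1/\delta)$. $\Box$

**Proof of Proposition 3.** Lemmas 2 and 3 give $|T|\le C\epsilon^{(1-2\eta)\gamma_s}\sqrt{\log(1/\epsilon)}$ for arbitrarily small $\eta$. Now apply (6). The last assertion follows by taking $k$ large and using Proposition 2. $\Box$

### 5.4 Blocks of arbitrary size

The Choi–Lam polynomials [15]
$$1+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3,\qquad\xi_1^4\xi_2^2+\xi_2^4+\xi_1^2-3\xi_1^2\xi_2^2$$
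are nonnegative but are not sums of squares of polynomials. Each excludes a shape from the territories.

**Lemma 4.** *There is a constant $M$ such that the following hold for every territory $T$ and every $0<\ell\le1$.*

*(a) If $\ell^4\ge M\epsilon$, no projection of $T$ to three coordinates contains a cube of half-side $\ell$.*

*(b) If $\ell^8\ge M\epsilon$, no projection of $T$ to two coordinates contains a rectangle, in any orientation, with half-sides $\ell$ and $\ell^2$.*

**Proof.** In case (a), let $G$ be the first polynomial and $\kappa=\ell^4$. In case (b), let $G$ be the second and $\kappa=\ell^8$. Let $2D=\deg G$. Let $\Lambda$ be the coordinate projection followed by the affine map normalizing the box to $B=[-1,1]^3$ or $[-1,1]^2$, with the long side first.

For $\beta\in B$ and $0<\tau\le1$, put
$$G_{\beta,\tau}(\xi)=\tau^{2D}G\big((\xi-\beta)/\tau\big).$$
These polynomials are nonnegative and have bounded coefficients. In case (b), each of their monomials $\xi_1^i\xi_2^j$ has $i+2j\le8$. So in both cases $\kappa\,G_{\beta,\tau}\circ\Lambda$ has bounded norm. Choosing a preimage in $T$ for each $\xi\in B$ and dividing (4) by $\kappa$, we obtain positive semidefinite matrices of size at most $st+1$ with
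$$\langle X_\xi,Y_{\beta,\tau}\rangle=G_{\beta,\tau}(\xi)+O\big(\sqrt{\epsilon/\kappa}\big).\tag{7}$$

Suppose no $M$ works. Then there are such factorizations with error tending to zero. We rescale them, in the spirit of [16]. Choose matrices of minimal size with the same inner products. Some finite sum of the $X$'s is then positive definite, and likewise for the $Y$'s, since otherwise both families could be compressed. In particular the $X$'s form a bounded set.

By a congruence, make the identity a maximizer of the determinant on their closed convex hull. First-order optimality gives $\operatorname{tr}X_\xi\le st+1$, and (7) gives $\operatorname{tr}Y_{\beta,\tau}\le C$. By Tychonoff's theorem we can pass to a limit in which (7) is exact and the matrices remain bounded.

We finish with the argument of [11, 12]. Finitely many of the equations
$$\langle Z^\top Z,Y_{\beta,\tau}\rangle=G_{\beta,\tau}(\xi)$$
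in $(\xi,Z)$ span all the others, and they are solvable for each $\xi\in B$. Hence there is a semialgebraic solution $Z(\xi)$, analytic near some interior point $\beta$. For $|\zeta|\le1$ and small $\tau$,
$$G(\zeta)=\big\|\tau^{-D}Z(\beta+\tau\zeta)\,Y_{\beta,\tau}^{1/2}\big\|_F^2.$$
By Taylor's theorem, the matrix inside the norm is a polynomial in $\zeta$ of degree at most $D$, plus $O(\tau)$. These polynomials are uniformly bounded on the unit ball, so a subsequence converges as $\tau\to0$. The limit writes $G$ as a sum of squares, a contradiction. $\Box$

For $S\subset\mathbb R^j$, let $S^\ell=\{a:a+[-\ell,\ell]^j\subset S\}$. Let $\pi_i$ delete the $i$th coordinate.

**Lemma 5.** *Let $S\subset[-1,1]^j$ be tame, with $j\ge2$.*

*(a) $S^\ell$ is tame, and $|S|\le|S^\ell|+C\ell\max_i|\pi_iS|$.*

*(b) If $j=2$ and $S$ contains no segment of length $\ell$, then $|S|\le C\ell^2$.*

**Proof.** (a) Put $S_0=S$ and $S_i=\{a:a+[-\ell,\ell]e_i\subset S_{i-1}\}$. These sets are tame, and $S_j=S^\ell$. A line parallel to $e_i$ meets $S_{i-1}$ in boundedly many intervals, and each loses length at most $2\ell$. Integrate over these lines and sum over $i$.

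(b) The boundary of $S$ lies in the zero set $\Gamma$ of a nonzero square-free polynomial of bounded degree. Mark its singular points and one point on each connected component. There are boundedly many marks.

Let $a\in S\setminus\Gamma$. Every ray from $a$ first meets $\Gamma$ within distance $\ell$. Suppose all these first hits are unmarked and transversal. By the implicit function theorem, they depend continuously on the direction and form a compact, relatively open subset of $\Gamma$. This subset contains a whole component, and hence a mark, which is impossible.

So $a$ is either within $\ell$ of a mark, or on a tangent line within $\ell$ of its point of contact. The first set has area $O(\ell^2)$. Along an arc $\gamma$ parametrized by arclength, the map $(\sigma,u)\mapsto\gamma(\sigma)+u\gamma'(\sigma)$ has Jacobian $|u|\,|\gamma''(\sigma)|$. Thus the second set has area at most $\ell^2$ times the total absolute curvature of $\Gamma$. This curvature is bounded, since by Bézout's theorem a generic direction is tangent at boundedly many points. $\Box$

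**Proof of Proposition 4.** Take $\ell=(M\epsilon)^{1/4}$. By Lemma 4(a), $S^\ell$ is empty for every projection $S$ of $T$ to three or more coordinates. Applying Lemma 5(a) $d-2$ times gives
$$|T|\le C\epsilon^{(d-2)/4}|S|$$
for some projection $S$ to two coordinates.

Now take $\ell=(M\epsilon)^{1/8}$. A segment of length $2\ell$ in $S^{\ell^2}$ would produce a rectangle forbidden by Lemma 4(b). So Lemma 5(b) gives $|S^{\ell^2}|\le C\ell^2$, and Lemma 5(a) then gives $|S|\le C\ell^2\le C\epsilon^{1/4}$. Hence $|T|\le C\epsilon^{(d-1)/4}$, and (6) completes the proof. $\Box$

**Proof of Proposition 5.** Fix $\alpha>0$. Suppose the error is at most $\epsilon=h^{2+\alpha}$ in the first case, or $\epsilon=h^{4+\alpha}$ in the second. By Lemma 1 and (6), some territory has diameter $O(h)$ and volume at least $c\,\epsilon^{d/k}h^d$.

If $s\le d$, Lemma 2 and the first assertion of Lemma 3 bound this volume by $C\epsilon^{1/2-\eta}h^{d-1}$. If $d\ge3$, Lemmas 4(a) and 5(a) bound it by $C\epsilon^{1/4}h^{d-1}$. For large $k$ and small $\eta$, each case gives a contradiction as $h\to0$. $\Box$

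### 5.5 Richness of the kernels

**Proof of Proposition 6.** Call $\theta\mapsto\psi(f_\theta)$ a *test function* when $\psi$ is continuous and affine. We first show that density of the test functions in $C^k(\Theta)$ implies $k$-richness.

A dense linear subspace is dense in every closed affine subspace of finite codimension. So we may approximate while prescribing the $k$-jet at the center of a relatively compact chart $U$. In this way, approximate a smooth function that equals $|x|^k$ near the center and is positive elsewhere. The resulting test function is comparable to $|x|^k$ on $U$ and bounded below by a positive constant outside $U$.

For each monomial $Q$ of degree at most six, choose a test function $\psi_Q(f_\theta)$ with the $k$-jet of $Q$, and extend linearly. A large multiple of the first test function then serves as $E(f_\theta)$ in (3).

Only finitely many test functions were used. Also, point measurements and $L^2$ averages in $q$ have the same closed span in $C^k(\Theta)$. It remains to show that this span is all of $C^k(\Theta)$.

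In (a), the Funk–Hecke formula says that integrating the kernel against a spherical harmonic of degree $2j$ returns that harmonic, multiplied by a positive constant times
$$\int_{-1}^1e^{-b\lambda u^2}P_{2j}(u)\,du=\frac{(-b\lambda)^j}{j!}\int_0^1u^{j-1/2}(1-u)^je^{-b\lambda u}\,du.$$
The identity follows by expanding the exponentials, and its right side is nonzero. So the span contains all even spherical harmonics, which are dense.

In (b), put $p=\sqrt\lambda\,v$. The $q$-derivatives of $e^{-(p\cdot q)^2}$ at $q=0$ are limits of difference quotients, and they span the even polynomials in $p$. These are dense in $C^k(\Theta)$.

For the Gaussian kernel, the $q$-derivatives at one interior point span all polynomials times a fixed positive smooth function. These are dense as well. $\Box$
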